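# ASYMPTOTIC DISTRIBUTIONS AND ATTAINABLE ACCURACY UNDER UNKNOWN MONOTONE SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each of $N$ values from a continuous exponential family $f_\theta$, satisfying mild regularity conditions, is recorded with an unknown non-decreasing probability $w(y)$. A further $m\ge0$ values are recorded without selection. Sun and Woodroofe (1997) proved that the maximum likelihood estimator of $(w,\theta)$ is consistent and asked for its asymptotic distribution. For known $N$ and convergent $m/N$, the limit law of $\sqrt N(\hat\theta-\theta)$ is found at every $w\not\equiv 0,1$ at which locally uniform root-$N$ estimation is possible. A companion result holds for unknown $N$ when $w$ reaches one. For known $N$, their conjecture that $m\gg N^{2/3}$ makes $\hat w$ behave as if $\theta$ were known is false: the condition $m\gg N^{7/9}$ is sufficient and cannot be weakened in general. For known $N$ and one parameter with an increasing sufficient statistic, the exact error of $\hat\theta$ is found in two classes of irregular cases. It can grow with the size of the biased sample. In that setting a corrected estimator attains the two-point lower bound at each $w$, up to a logarithmic factor in the sample sizes.

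*Key words and phrases:* Convex minorant, cube root asymptotics, identification at infinity, overfitting, penalized likelihood, profile likelihood, selection bias.

## 1. Introduction

**The Problem.** A population of $N$ values is drawn from a density

$$f_\theta(y)=\exp\{\theta'T(y)-\psi(\theta)\},\qquad \theta\in\Omega\subseteq\mathbb R^p, \tag{1}$$

where $\Omega$ is open and convex. A value $y$ enters the record with probability $w(y)$, and all that is known about $w$ is that it is non-decreasing. The recorded values $X_1,\dots,X_n$ form the biased sample. There may also be an independent complete sample $Y_1,\dots,Y_m$ from $f_\theta$. Catalogues of galaxies and of oil fields are typical examples, since large objects are easier to find. The question is how accurately such data determine $\theta$ and $w$.

Sun and Woodroofe (1997), SW below, introduced this model. They proved consistency of the maximum likelihood estimator $(\hat w,\hat\theta)$, using a penalty $\alpha$ when $N$ is unknown. They left open its asymptotic distribution and the choice of $\alpha$. They also conjectured that the cube root limit of $\hat w$ for known $\theta$ carries over to unknown $\theta$ when $n/m^{3/2}\to0$.

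**Results.** The family is continuous and satisfies (C1) and (C2) of Section 2, and the overall probability of selection is in $(0,1)$.

1. *Limit laws.* Let $N$ be known and let $m/N$ converge. At each $w$, either no estimator is locally uniformly root-$N$ consistent, or $\sqrt N(\hat\theta-\theta)$ converges to the unique zero of an explicit random function. Under SW's identifiability condition the second alternative holds, even with $m=0$, whenever $w=1$ beyond some unknown point. For such $w$ and unknown $N$, a penalty of order $n^{-1/2}$ gives root-$N$ limit laws for the estimators of both $\theta$ and $N$.

2. *The conjecture.* For known $N$, the known-$\theta$ limit of $\hat w$ holds if $m/N^{7/9}\to\infty$. The exponent $7/9$ is sharp. For one-parameter families satisfying (C3) of Section 5, with $w$ bounded away from 0 and 1, SW's condition suffices exactly when an explicit integral is finite.

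3. *Exact errors.* For known $N$, the same one-parameter families, and two classes of selection functions, the error of $\hat\theta$ is asymptotic to the root of a deterministic equation. For example, let the data be $N(\theta,1)$ and let $w$ be a constant $q<1$. The error has exact order $N^{1/4}m^{-3/4}$ when $N^{1/3}\log^2N\ll m\ll N/\log^2N$. Thus using the biased sample, in a correctly specified model, is worse than discarding it by a factor of order $(N/m)^{1/4}$. When $m=0$, $\sqrt{\log N}\,(\hat\theta-\theta)\to(\sqrt3/2)\log q$.

4. *Attainable accuracy.* For known $N$, $p=1$ and increasing $T$, one estimator attains the two-point lower bound at every $w$ and for every $m$, up to a logarithmic factor in the sample sizes. Maximum likelihood can miss this bound by a power of $N$.

There is a good deal of related work. The known-$\theta$ problem is that of a monotone density; see Prakasa Rao (1969), Groeneboom (1985) and Woodroofe and Sun (1993). Sun and Wang (2006) treat the complementary model with parametric $w$. Slow rates for parameters identified in the tails are familiar from Chamberlain (1986) and Andrews and Schafgans (1998). For Gaussian data with arbitrary bounded selection probabilities, Ma et al. (2024, 2026) obtain worst-case rates of order $(\log N)^{-1/2}$. Their procedures, like that of Section 6, use the fact that selection cannot increase tail counts. None of these papers gives rates or limit laws for SW's estimator with unknown $\theta$.

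Several tools are borrowed. Convex minorants on flat pieces were studied by Carolan and Dykstra (1999), Jankowski (2014) and Beare and Fang (2017), and limits given by projection on a cone go back to Chernoff (1954). The gap between an empirical distribution function and its minorant was studied by Kiefer and Wolfowitz (1976), Wang (1994), Kulikov and Lopuhaä (2008) and Lopuhaä and Musta (2018). The Appendix adapts the local limit argument of the last three papers to curvature that may vanish or depend on $N$.

Section 2 derives the likelihood equation on which the analysis rests. A general rate is proved in Section 3, and the limit laws in Section 4. Exact errors and the conjecture are treated in Section 5, and the corrected estimator in Section 6. Section 7 lists what remains open.

## 2. Preliminaries

**The Model.** Write $(w^o,\theta^o)$ for the true values. The sample space is an open interval on which the true distribution function is continuous and strictly increasing. Increasing transformations of the data and shifts of $\theta$ and $T$ do not change the problem. So the sample space is taken to be $(0,1)$, with Lebesgue measure, $\theta^o=0$, $f_0=1$ and $\int T=0$. Then $\hat\theta$ is the estimation error.

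Let $F_\theta$ be the distribution function of $f_\theta$, $\mu_\theta=\nabla\psi(\theta)$ and $\Sigma=\int TT'$. Let $W$ be the set of right continuous non-decreasing $w:(0,1)\to[0,1]$, and let $\kappa(w,\theta)=\int w\,dF_\theta$. Put

$$G(u)=\int_0^uw^o,\qquad G_N(u)=\frac{\#\{i:X_i<u\}}N,\qquad Z_N=\sqrt N(G_N-G).$$

A *flat* is a maximal open interval on which $w^o$ is a positive constant. Let $q=w^o(1-)$ and $\tau=\inf\{u:w^o(u)=1\}$, with $\tau=1$ if the set is empty.

A dot denotes differentiation in $u$. Further, $\bar u=\min(u,1-u)$, and $H[s,t)=H(t)-H(s)$ for a function $H$. Constants $C$ may change from line to line. Limits are taken as $N\to\infty$, with $m=m_N$.

**Some Conditions.** It is assumed throughout that $0<\kappa^o=G(1)<1$, and that:

(C1) $T$ is continuously differentiable and $\|\dot T(u)\|\le A/\bar u$ for some $A$;

(C2) if $h\ne0$, then $h'T$ is not constant on any interval.

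These hold for the exponential family and for the one- and two-parameter normal, lognormal and gamma families.

**Properties.** Fix a small ball $\Theta$ about 0. For $\theta\in\Theta$, (C1) gives $|\log f_\theta(u)|\le C\|\theta\|\log(1/\bar u)$ and $|\dot f_\theta/f_\theta|\le1/(4\bar u)$. Hence

$$\frac{F_\theta(u)}{F_\theta(t)}\le C\Big(\frac ut\Big)^{3/4},\qquad \frac1{F_\theta(I)}\int_I\log\frac1{\bar s}\,dF_\theta(s)\le C\log\frac1{\bar u} \tag{2}$$

for $u\le t$ and intervals $I\ni u$. The first bound follows by rescaling the variable of integration, and it has a mirror image at 1. The second follows from the first, because the average of $-\log s$ over $I$ is at most its average over $(0,u]$.

The process $G_N$ is distributed as a uniform empirical distribution function evaluated at $G$. So $Z_N\Rightarrow Z=\mathbb B\circ G$, where $\mathbb B$ is a Brownian bridge, and

$$\sup_u\big\{u^{-1/4}|Z_N(u)|+(1-u)^{-1/4}|Z_N[u,1)|\big\}=O_p(1). \tag{3}$$

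If $M$ is the oscillation of $Z_N$ over an interval of $G$-measure at most $r$, then

$$EM^2\le Cr,\qquad EM^4\le C(r^2+r/N). \tag{4}$$

Applying the first of these on dyadic ranges of $G[s,1)$ gives, for $0<\eta=\eta_N\le1$,

$$\sup_s\big\{|G_N[s,1)-G[s,1)|-\eta G[s,1)\big\}=O_p\{1/(N\eta)\}. \tag{5}$$

Let $\mathcal D_\theta H$ be the difference between $H$ and its greatest minorant that is a convex function of $F_\theta$. Thus

$$\mathcal D_\theta H(u)=\sup_{s\le u\le t,\ s<t}\frac{F_\theta[u,t)H[s,u)-F_\theta[s,u)H[u,t)}{F_\theta[s,t)}. \tag{6}$$

Adding a convex function of $F_\theta$ to $H$ cannot increase $\mathcal D_\theta H$. If $H(0)=0$, then (2) gives

$$\mathcal D_\theta H(u)\le C\sup_t|H(t)|\min(1,u/t)^{3/4}, \tag{7}$$

and there is a mirror image at 1. In particular, $E\{\mathcal D_\theta Z_N(u)\}^2\le C\bar u$ by (4).

Write $D_\theta=\mathcal D_\theta G_N$ and $\tilde G_\theta=G_N-D_\theta$. Let $\tilde w_\theta$ be the right derivative of $\tilde G_\theta$ with respect to $F_\theta$.

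**The Likelihood Equation.** Let $\bar T$ be the average of the $T(Y_j)$, and $l_m(\theta)=m\{\theta'\bar T-\psi(\theta)\}$, with $l_0=0$. The estimator $(\hat w,\hat\theta)$ is any maximizer over $W\times\Omega$ of

$$l(w,\theta)=N\int\log(wf_\theta)\,dG_N-N\Psi\{\kappa(w,\theta)\}+l_m(\theta). \tag{8}$$

For known $N$, $\Psi(\kappa)=-(1-n/N)\log(1-\kappa)$. For unknown $N$, $\Psi(\kappa)=(n/N)(\log\kappa+\alpha/\kappa)$ with $0<\alpha\to0$, so that (8) does not involve $N$. These are SW's criteria. For unknown $N$ they also impose a floor $w\ge\epsilon$, which is not imposed here.

Let $\hat w_\theta$ maximize $l(\cdot,\theta)$, and put

$$L(\theta)=l(\hat w_\theta,\theta),\qquad\kappa_\theta=\kappa(\hat w_\theta,\theta),\qquad c_\theta=\Psi'(\kappa_\theta),\qquad \hat c=c_{\hat\theta}.$$

Let $R_\theta(u)=G_N(u)-c_\theta\int_0^u\hat w_\theta\,dF_\theta$. Let $Q_\theta$ be the measure $(\tilde w_\theta-c_\theta)_+dF_\theta$, with total mass $|Q_\theta|$. The concavity and the form of $\hat w_\theta$ in the next lemma are essentially due to SW.

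**Lemma 1.** *With probability approaching one, $L$ is concave on $\Omega$ and the following hold for all $\theta\in\Theta$. The function $R_\theta$ is non-negative. It vanishes at the jumps of $\hat w_\theta$, and also at 1 unless $\hat w_\theta(1-)=1$. Moreover, $c_\theta\hat w_\theta=\min(\tilde w_\theta,c_\theta)$,*

$$\begin{aligned}Q_\theta[u,1)&=\max_{s\ge u}\{G_N[s,1)+D_\theta(s)-c_\theta F_\theta[s,1)\},\\ |Q_\theta|&=\max_s\{G_N[s,1)-c_\theta F_\theta[s,1)\},\end{aligned} \tag{9}$$

*and*

$$\nabla L(\theta)=N\int(T-\mu_\theta)\,dQ_\theta-N\int D_\theta\,dT+m(\bar T-\mu_\theta). \tag{10}$$

*Finally, $|Q_\theta|=n/N-c_\theta\kappa_\theta$. This equals $1-c_\theta$ for known $N$ and $\alpha n/(N\kappa_\theta)$ for unknown $N$. Apart from these two values, the lemma also holds for $\Psi(\kappa)=\kappa$.*

**Proof.** For unknown $N$, replacing $w$ by $(1-t)w+t$ shows two things. First, $\Psi(\kappa)$ may be replaced by $\Psi(\kappa\vee\alpha)$ without changing $L$. Second, $\kappa_\theta>\alpha$ whenever $F_\theta[\min X_i,1)>\alpha$. So in every case $\Psi$ may be taken to be a convex non-decreasing function of $\log\kappa$.

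Put $\xi=\log w-\psi(\theta)$. The constraints are that $\xi$ be non-decreasing and that $\xi+\psi(\theta)\le0$, and these are convex. The first term of (8) is linear in $(\xi,\theta)$, and $\log\kappa=\log\int e^{\xi+\theta'T}$ is convex. Hence $L$ is concave.

The function $\hat w_\theta$ is a step function that vanishes before $\min X_i$ and jumps only at observations. Multiply it by $e^{-t}$ on $(0,u)$. The derivative of $l$ at $t=0$ is $-NR_\theta(u)$. The change is allowed for $t>0$. It is also allowed for small $t<0$ if $u$ is a jump, or if $u=1$ and $\hat w_\theta(1-)<1$. This proves the assertions about $R_\theta$.

So $G_N-R_\theta$ is a convex minorant of $G_N$ that touches $G_N$ at its vertices. It therefore equals $\tilde G_\theta$ until $\hat w_\theta$ reaches 1, and $\tilde w_\theta\ge c_\theta$ afterwards. This gives the formula for $\hat w_\theta$, and $dR_\theta=dD_\theta+dQ_\theta$. The formulas (9) hold, for any constant in place of $c_\theta$, because $\tilde w_\theta$ is non-decreasing and $D_\theta=0$ at its jumps.

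Finally, $l(\hat w_\theta,\cdot)$ is a smooth minorant of the concave function $L$ and touches it at $\theta$. So

$$\nabla L(\theta)=N\int(T-\mu_\theta)\,dR_\theta+\nabla l_m(\theta),$$

and (10) follows by integration by parts. ∎

The first term of (10) is the cost of the constraint $w\le1$. The second accounts for monotonicity, and it includes the gain from fitting noise.

For known $N$, (9) gives, uniformly on $\Theta$,

$$0\le1-c_\theta\le\int(w^o-c_\theta f_\theta)_++O_p(N^{-1/2}). \tag{11}$$

The integral is at most $(1-c_\theta)\kappa^o+\int|f_\theta-1|$. Hence $1-c_\theta=O(\|\theta\|)+O_p(N^{-1/2})$.

**From $\hat\theta$ to $\hat w$.** Call $u$ a *regular point* if $0<w^o(u)<1$ and $\dot w^o(u)$ exists and is positive. Let $\mathbb W$ be two-sided Brownian motion, and let $\mathbb C$ be the location of the minimum of $\mathbb W(t)+t^2$.

Prakasa Rao's theorem says that the Grenander estimator of a monotone density $g$, based on $n$ observations, satisfies $n^{1/3}(\hat g-g)(u)\Rightarrow|4g(u)\dot g(u)|^{1/3}\mathbb C$ if $\dot g(u)$ exists and is non-zero. See van der Vaart and Wellner (1996, Section 3.2). Since $(N/n)\tilde w_0$ is such an estimator, the relation

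$$N^{1/3}\{\hat w(u)-w^o(u)\}\Rightarrow\{4w^o(u)\dot w^o(u)\}^{1/3}\mathbb C \tag{12}$$

holds at regular points with $\tilde w_0$ in place of $\hat w$. SW's conjecture is taken to mean that (12) itself holds when $N/m^{3/2}\to0$.

**Lemma 2.** *If $u$ is regular, and $\hat\theta\to0$ and $\hat c\to1$ in probability, then*

$$\hat c\,\hat w(u)=\tilde w_0(u)\{1-\hat\theta'T(u)+o_p(\|\hat\theta\|)\}. \tag{13}$$

*In particular, (12) holds if $\|\hat\theta\|+|1-\hat c|=o_p(N^{-1/3})$.*

**Proof.** Let $[s_\theta,t_\theta)$ be the interval of constancy of $\tilde w_\theta$ that contains $u$. Both $\tilde G_0$ and $\tilde G_{\hat\theta}$ converge uniformly to $G$, which is not linear on any interval with endpoint $u$. So both intervals shrink to $u$. The minorants touch $G_N$ at the endpoints, and therefore

$$\tilde w_{\hat\theta}(u)F_{\hat\theta}[s_{\hat\theta},t_0)\le G_N[s_{\hat\theta},t_0)\le\tilde w_0(u)(t_0-s_{\hat\theta}).$$

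The reverse inequalities hold on $[s_0,t_{\hat\theta})$. The average of $f_{\hat\theta}$ over either interval is $1+\hat\theta'T(u)+o_p(\|\hat\theta\|)$. Since $w^o(u)<1$, Lemma 1 gives $\hat c\,\hat w(u)=\tilde w_{\hat\theta}(u)$ with probability approaching one. ∎

## 3. Rates of Convergence

In this section $N$ is known. Let $L_P$ denote $L$ when $\Psi(\kappa)=\kappa$ and $m=0$; for this criterion $c_\theta=1$. Call an interval *dyadic of order $j\ge1$* if it is one of the two halves of $\{2^{-j-1}<\bar u\le2^{-j}\}$.

The next lemma removes $\hat w_\theta$ from the problem. It bounds the gain from moving $\theta$ by the gain from perturbing the true density by a function of small variation.

**Lemma 3.** *Let $\theta\in\Theta$ and $\|\theta\|\le\delta$. There is a function $g$, depending on the data, for which*

$$\theta'\nabla L_P(\theta)\le\sqrt N\int g\,dZ_N-N\int g(e^g-1)\,dG. \tag{14}$$

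*On a dyadic interval of order $j$, the supremum of $|g|$ plus the variation of $g$ is at most $V_j=C\delta j$.*

**Proof.** Let $\phi=\log f_\theta$. Then $\phi-\theta'(T-\mu_\theta)$ is a non-negative constant, and $R_\theta(1)\ge0$. So the left side of (14) is at most $N\int\phi\,dR_\theta$.

Call $[a,b)$ a block if it is a maximal interval on which $\hat w_\theta$ is a positive constant. On each block let $z$ be the right continuous isotonic regression of $\phi$ with respect to $F_\theta$. Replace $z$ by $\min(z,0)$ on the block, if any, where $\hat w_\theta=1$. Put $z=\phi$ before the first block, where $R_\theta=0$. Let $g=\phi-z$.

Integration by parts on each block and Lemma 1 give $\int z\,dR_\theta\le0$. Thus $\int\phi\,dR_\theta\le\int g\,dR_\theta$.

Since $\phi$ is continuous, the convex minorant construction of $z$ shows that $g$ vanishes outside countably many disjoint intervals $I=[s,t)$. On each of these, $z$ and $\hat w_\theta$ are constant and $\int_s^ug\,dF_\theta\ge0$ for $u\in I$. In addition, one of the following holds:

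(a) $\int_Ig\,dF_\theta=0$;

(b) $t=1$, and $z=0$ and $\hat w_\theta=1$ on $I$.

The function $w^oe^{-z}-\hat w_\theta$ is non-decreasing on $I$, and in case (b) it is non-positive. In either case, integration by parts gives

$$\int_I(w^oe^{-z}-\hat w_\theta)g\,dF_\theta\le0.$$

Now (14) follows from the identity

$$dR_\theta=d(G_N-G)-(e^g-1)\,dG+(w^oe^{-z}-\hat w_\theta)\,dF_\theta.$$

In case (a), $z$ is the $F_\theta$-average of $\phi$ over $I$, and in case (b), $g=\phi$. So $|g(u)|\le C\delta\log(1/\bar u)$ by (2). At most two of the intervals $I$ meet a given dyadic interval without being contained in it. Each of the others is of type (a) and contains a zero of $g$. It therefore contributes at most twice the variation of $\phi$ over $I$ to the variation of $g$. The variation of $\phi$ over a dyadic interval is at most $A\delta$. ∎

**Theorem 1.** *Let $N$ be known. If $m/N^{1/3}\to\infty$, then*

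$$\hat\theta=O_p\big(m^{-1/2}+N^{1/4}m^{-3/4}\big).$$

*If $m/N^{7/9}\to\infty$, then (12) holds at every regular point.*

**Proof.** Fix a dyadic interval of order $j$, and write $V=V_j$ and $x=N2^{-j}V^2$. Let $\mathcal G$ be the class of functions supported there whose supremum plus variation is at most $V$. Write $\|g\|$ for the $L^2(G)$ norm. Since $g(e^g-1)\ge g^2/(1+|g|)$, the contribution of this interval to (14) is at most

$$\Xi_j=\sup_{g\in\mathcal G}\Big\{\sqrt N\int g\,dZ_N-\frac{N\|g\|^2}{1+V}\Big\}.$$

It is first shown that

$$E\,\Xi_j^{1/2}\le C(1+V)^{3/2}x^{1/6}. \tag{15}$$

If $x<1$, then integration by parts and (4) give $E\,\Xi_j\le Cx^{1/2}$, which suffices. If $x\ge1$, let $r=x^{1/6}/\sqrt N$ and

$$M=\sqrt N\sup\Big\{\Big|\int g\,dZ_N\Big|:g\in\mathcal G,\ \|g\|\le r\Big\}.$$

Two results from van der Vaart and Wellner (1996) are used. By their Theorem 2.7.5, monotone functions into $[0,1]$ have $L^2$ bracketing entropy at most $C/\epsilon$ under any probability measure. So the bracketing integral of $\mathcal G$ up to $r$ is $\mathcal J\le C(V2^{-j/2}r)^{1/2}=Cx^{1/3}/\sqrt N$. By their Lemma 3.4.2, for functions bounded by $V$ with norms at most $r$,

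$$EM\le C\sqrt N\mathcal J\Big\{1+\frac{\mathcal JV}{r^2\sqrt N}\Big\}\le C(1+V)x^{1/3}.$$

Scaling $g$ down shows that $\sqrt N\int g\,dZ_N\le M(1+\|g\|/r)$ on $\mathcal G$. So $\Xi_j\le M+(1+V)M^2/(4x^{1/3})$, and (15) follows.

Let $\Xi(\delta)$ be the sum of the $\Xi_j$ over all dyadic intervals. It is non-decreasing in $\delta$, and $E\,\Xi(\delta)^{1/2}\le C(N\delta^2)^{1/6}$ for $\delta\le1$, by (15). For small $\delta$, integrating Lemma 3 along rays gives

$$\sup_{\|\theta\|\le\delta}L_P(\theta)-L_P(0)\le\int_0^1\Xi(t\delta)\frac{dt}t\le\sum_{k\ge0}\Xi(2^{-k}\delta)=O_p\{(N\delta^2)^{1/3}\}.$$

Next, $\rho(\kappa)=(N-n)\log(1-\kappa)+N\kappa$ is largest at $\kappa=n/N$. So $L(\theta)-l_m(\theta)\le L_P(\theta)+\rho(n/N)$. The maximizer that defines $L_P(0)$ has $\kappa=n/N-O_p(N^{-1/2})$, by Lemma 1. Inserting it in (8) gives $L(0)\ge L_P(0)+\rho(n/N)-O_p(1)$. Therefore, uniformly on $\|\theta\|=\delta$,

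$$L(\theta)-L(0)\le O_p\{1+(N\delta^2)^{1/3}+\sqrt m\,\delta\}-m\delta^2/C,$$

where the $O_p$ bound is uniform in $\delta$. If $\delta$ is a large multiple of $m^{-1/2}+N^{1/4}m^{-3/4}$, then the right side is negative with probability close to one. By concavity, all maximizers then lie inside the sphere. The second assertion follows from (11) and Lemma 2. ∎

## 4. Asymptotic Distributions

Let $\mathcal C$ be the closed convex cone of functions in $L^2(G)$ that are non-decreasing on each flat and non-positive on $(\tau,1)$. Put

$$\mathcal H=\{h\in\mathbb R^p:-h'T\in\mathcal C\}.$$

These are the directions in which a change of $\theta$ can be concealed, to first order, by a change of $w$.

SW's identifiability condition is that $h'T$ be unbounded near 1 for every $h\ne0$. Under that condition $\tau<1$ implies $\mathcal H=\{0\}$, because a non-negative non-increasing function is bounded near 1.

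**Proposition 1.** *If $m/N\to0$ and $\mathcal H\ne\{0\}$, then there are $(w_N,\theta_N)\in W\times\Omega$, with $\theta_N\to0$ and $\sqrt N\|\theta_N\|\to\infty$, for which the total variation distance between the laws of the data under $(w_N,\theta_N)$ and $(w^o,0)$ tends to zero. So no estimator is root-$N$ consistent under both.*

**Proof.** Consider functions $\xi=\chi(w^o)+\rho$, where $\chi$ is Lipschitz with $\chi(1)=0$, and $\rho\le0$ is bounded, right continuous and non-decreasing. They form a convex cone.

Its closure in $L^2(G)$ contains every function that is constant on each flat and zero on $(\tau,1)$, since such a function is a Borel function of $w^o$. It also contains every bounded member of $\mathcal C$ supported on one flat, since such a member differs from some $\rho$ by a function of the first kind. By truncation and summation, the closure contains $\mathcal C$.

For small $t>0$, $w_t=w^o\{1+t\chi(w^o)\}e^{t\rho}$ belongs to $W$, and

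$$t^{-2}\int\big(\sqrt{w_tf_{th}}-\sqrt{w^o}\big)^2\to\frac14\int(\xi+h'T)^2\,dG\qquad\text{as }t\to0.$$

Let $0\ne h\in\mathcal H$. A diagonal argument gives $w_t\in W$ for which the integral on the left is $o(t^2)$. Since $\kappa^o<1$, the squared Hellinger distance for one subject, recorded or not, is then $o(t^2)$. The complete sample contributes $O(mt^2)$. Take $\theta_N=t_Nh$, where $\sqrt Nt_N\to\infty$ sufficiently slowly. ∎

**The Limit.** Suppose that $m/N\to\gamma<\infty$. For $h\in\mathbb R^p$ put

$$Z^h(u)=Z(u)-\int_0^uh'T\,dG.$$

On each flat, let $D^h$ be the difference between $Z^h$ and its greatest convex minorant over the closure of that flat. Let $D^h=0$ elsewhere. If $\tau<1$, let $z^h$ be the slope of the minorant on $(\tau,1)$, and let $Q^{h,\lambda}$ be the measure with density $(z^h+\lambda)_+$ there. If $\tau=1$, let $Q^{h,\lambda}=0$.

*Known $N$.* Let $\lambda(h)$ solve $|Q^{h,\lambda}|=\lambda$. There is exactly one solution, since the left side has Lipschitz constant $1-\tau<1$.

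*Unknown $N$.* Suppose that $\tau<1$ and $\sqrt n\,\alpha\to a\in(0,\infty)$. Let $\lambda(h)$ solve $|Q^{h,\lambda}|=a/\sqrt{\kappa^o}$. There is exactly one solution, since the left side increases continuously from 0 to $\infty$, strictly where it is positive.

In both cases write $Q^h=Q^{h,\lambda(h)}$. Let $V\sim N(0,\gamma\Sigma)$ be independent of $Z$, and put

$$S(h)=\int T\,dQ^h-\int D^h\,dT+V-\gamma\Sigma h.$$

**Theorem 2.** *Suppose that $m/N\to\gamma\in[0,\infty)$, and that $\gamma>0$ or $\mathcal H=\{0\}$. If $N$ is unknown, suppose also that $\tau<1$ and $\sqrt n\,\alpha\to a\in(0,\infty)$. Then $S$ has a unique zero $\hat h$ w.p.1, and*

$$\sqrt N(\hat\theta,\ 1-\hat c)\Rightarrow(\hat h,\ \lambda(\hat h)).$$

*Moreover, (12) holds at every regular point. For unknown $N$, the estimator $\hat N=n/\kappa(\hat w,\hat\theta)$ satisfies*

$$(\hat N-N)/\sqrt N\Rightarrow a(\kappa^o)^{-3/2}-\lambda(\hat h).$$

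For known $N$, Proposition 1 and Theorem 2 cover complementary cases. If there are no flats and $\gamma>0$, then $\hat h\sim N\{0,(\gamma\Sigma)^{-1}\}$, exactly as for the complete sample alone.

**Proof.** Pass to a subsequence and use Skorokhod's representation. It may then be assumed that, w.p.1, $Z_N\to Z$ uniformly, the left side of (3) is bounded, $m\bar T/\sqrt N\to V$, and $\mathbb B$ is nowhere differentiable. Fix such a realization.

*Convergence of the score.* Let $h_N\to h$ and $\theta=h_N/\sqrt N$. Write

$$G_N(u)=\int_0^uw^o\,dF_\theta+N^{-1/2}H_N(u).$$

Then $H_N\to Z^h$ uniformly, $|H_N(u)|\le Cu^{1/4}$ and $|H_N[u,1)|\le C(1-u)^{1/4}$. The first term is a convex function of $F_\theta$. So $\sqrt ND_\theta(u)\le C\bar u^{1/4}$ by (7).

Let $u_N\to u$, and take near-maximizers $(s_N,t_N)$ in (6) for $\sqrt ND_\theta(u_N)$, with a limit point $(s,t)$. The convex term makes a non-positive contribution. If $s=u$ or $t=u$, then the contribution of $H_N$ tends to zero. If $s<u<t$, then $w^o$ is constant on $(s,t)$, for otherwise the contribution of the convex term tends to $-\infty$. Thus $\limsup\sqrt ND_\theta(u_N)\le D^h(u)$. Fixed $s$ and $t$ in a flat give the reverse inequality. So $\sqrt ND_\theta\to D^h$ uniformly.

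Put $\lambda_N=\sqrt N(1-c_\theta)$. By (9), $\sqrt NQ_\theta[u,1)$ equals

$$\max_{s\ge u}\Big\{H_N[s,1)+\sqrt ND_\theta(s)+\lambda_NF_\theta[s,1)-\sqrt N\int_s^1(1-w^o)\,dF_\theta\Big\}. \tag{16}$$

If any sequence converging to $\lambda$ is substituted for $\lambda_N$, then the maximizers accumulate in $[\tau,1]$, and (16) converges to $Q^{h,\lambda}[u,1)$.

It is shown next that $\lambda_N$ is bounded. By (9), for every constant $c$,

$$\int(\tilde w_\theta-c)_+dF_\theta\le\int(w^o-c)_+dF_\theta+CN^{-1/2}. \tag{17}$$

For known $N$ this gives $0\le\lambda_N\le\lambda_N\kappa(w^o,\theta)+C$, which suffices because $\kappa^o<1$.

For unknown $N$, recall that $|Q_\theta|=\alpha n/(N\kappa_\theta)$. So $\sqrt N|Q_\theta|$ is bounded away from zero. It is also bounded above. If $c_\theta\ge1$, this follows from (17). If $c_\theta<1$, it follows from

$$\kappa_\theta\ge\int\min(\tilde w_\theta,1)\,dF_\theta\ge n/N-CN^{-1/2}.$$

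Now (16) is monotone in $\lambda_N$, and $|Q^{h,\lambda}|$ runs from 0 to $\infty$. Hence $\lambda_N$ is bounded. Consequently $\kappa_\theta\to\kappa^o$ and $\sqrt N|Q_\theta|\to a/\sqrt{\kappa^o}$.

In both cases, every limit point of $\lambda_N$ solves the equation that defines $\lambda(h)$. So $\lambda_N\to\lambda(h)$. Further, $\sqrt NQ_\theta[u,1)\le C(1-u)^{1/4}$ by (16). Also $\sqrt NQ_\theta(0,u)\le CF_\theta(u)$, since the density of $Q_\theta$ with respect to $F_\theta$ is non-decreasing. Dominated convergence in (10) now gives

$$N^{-1/2}\nabla L(h_N/\sqrt N)\to S(h).$$

This holds whenever $h_N\to h$. So $S$ is continuous and the convergence is locally uniform.

*Monotonicity of $S$.* Let $R^h(u)=D^h(u)+Q^h(0,u)$, and let $\Delta$ denote the difference between the values at two points $h_1$ and $h_2$. It is claimed that $d\Delta R=r\,dG$ for some $r\in L^2(G)$ with

$$\int r^2\,dG\le\int r(\Delta\lambda-\Delta h'T)\,dG. \tag{18}$$

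To see this, hold the two values of $\lambda$ fixed and replace $\mathbb B$ by a Lipschitz function $\mathbb B_k$. Then $dR^h=(x-\Pi x)\,dG$, where $x=\dot{\mathbb B}_k\circ G-h'T+\lambda$ and $\Pi$ is projection onto $\mathcal C$. The map $x\mapsto x-\Pi x$ is projection onto the polar cone, so (18) holds. Now let $\mathbb B_k\to\mathbb B$ uniformly. The functions $R^h$ converge uniformly, and the corresponding $r$ are bounded in $L^2(G)$. So (18) passes to the weak limit.

The integral $\int r\,dG$ equals $\Delta|Q|$, which is $\Delta\lambda$ for known $N$ and 0 for unknown $N$. Its square is at most $\kappa^o\int r^2dG$. Since $\Delta S=\int Tr\,dG-\gamma\Sigma\Delta h$, (18) yields

$$\Delta h'\Delta S\le-(1-\kappa^o)\int r^2\,dG-\gamma\,\Delta h'\Sigma\Delta h. \tag{19}$$

*Uniqueness.* Suppose that $S(h_1)=S(h_2)=0$. If $\gamma>0$, then $h_1=h_2$ by (19). If $\gamma=0$, then $r=0$, and there is a flat because $\mathcal H=\{0\}$. On that flat, $Z^{h_1}$ and $Z^{h_2}$ are not convex on any subinterval. So there is an open interval on which both $D^{h_1}$ and $D^{h_2}$ are positive. Both minorants are linear there, so $r+\Delta h'T$ is constant there. By (C2), $\Delta h=0$.

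*Existence.* Let $\|h\|=1$, and suppose that $h'S(th)\ge0$ for all $t>0$. Apply (19) to $th$ and 0. It follows that $\gamma=0$ and that $\sup_uR^{th}(u)=O(\sqrt t)$ as $t\to\infty$. Now $0\le D^{th}\le R^{th}$, and $Z^{th}/t\to-\int_0^{\cdot} h'T\,dG$ uniformly. So this limit is convex on each flat. By (C2), $h'T$ is strictly decreasing on each flat. If $\tau=1$, then $h\in\mathcal H$. If $\tau<1$, then $z^{th}/t\to-h'T$ on $(\tau,1)$, and there are two cases.

For known $N$, $\lambda(th)=|Q^{th}|=o(t)$. Fatou's lemma gives $h'T\ge0$ on $(\tau,1)$.

For unknown $N$, $D^{th}\le D^0$ and $D^{th}\to0$ pointwise, because the added drift is strictly convex. The mass of $Q^{th}$ is fixed, while $z^{th}(s)-z^{th}(u)\to\infty$ for $\tau<u<s<1$. So the support of $Q^{th}$ shrinks to 1, and

$$0\le\limsup_{t\to\infty}h'S(th)\le h'T(1-)\,a/\sqrt{\kappa^o}.$$

Again $h'T\ge0$ on $(\tau,1)$.

In every case $h\in\mathcal H$, which is a contradiction. So for each unit vector $h$, the non-increasing function $t\mapsto h'S(th)$ is eventually negative. By continuity and compactness, $h'S(h)<0$ on some sphere $\|h\|=M$. For large $N$ the same is true of $h'\nabla L(h/\sqrt N)$. By concavity, $\hat\theta$ exists and $\sqrt N\|\hat\theta\|<M$. Every limit point of $\sqrt N\hat\theta$ is a zero of $S$, and the main assertion follows.

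The remaining assertions follow from Lemma 2 and the identity $\hat N/N=\hat c\,n/(n-N|Q_{\hat\theta}|)$. ∎

## 5. Exact Errors and the Conjecture

In this section $N$ is known, and two further conditions are imposed.

(C3) $p=1$, $\dot T>0$ and $T(1-)=\infty$. Also, $\dot T(s)/\dot T(u)$ is bounded away from 0 and $\infty$ on $|s-u|\le\bar u/2$.

(C4) $w^o(0+)>0$ and $\tau=1$.

Condition (C3) holds for the normal location and exponential families. Write $\sigma^2=\Sigma$. Let $\zeta_0$ be the gap at $t=0$ between $\mathbb W(t)+t^2$ and its greatest convex minorant, and let $\zeta=E\zeta_0\in(0,\infty)$. With $\dot w^o$ denoting the almost everywhere derivative, define

$$J=\int\Big\{\frac{2(w^o)^2}{\dot w^o}\Big\}^{1/3}dT,\qquad J_0=\int_{\rm flats}\Big(\frac{2w^o}{\dot T}\Big)^{1/3}dT,\qquad K(\delta)=\int T\,(w^o-e^{-\delta T})_+\,du.$$

Then $0<J\le\infty$, and $J_0<\infty$ by (C1). The two random terms in (10) are described by

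$$\Gamma_N(\delta)=N^{2/3}\int D_{-\delta}\,dT,\qquad U(\theta)=\int(T-\mu_\theta)\,dQ_\theta.$$

**Lemma 4.** *Let $0<\delta=\delta_N\to0$. Then $\Gamma_N(\delta)\to\zeta J$ in probability, whether $J$ is finite or not, and $\delta^{1/3}\Gamma_N(\delta)=O_p(1)$. If $\dot w^o>0$ a.e. off the flats and $N\delta^2\to\infty$, then $\delta^{1/3}\Gamma_N(\delta)\to\zeta J_0$ in probability.*

The proof is in the Appendix.

**Lemma 5.**

(i) *$K$ is positive and continuous for $\delta>0$, and $K(0+)=0$. For some $b>0$, $K(\delta)/\delta^b$ is non-decreasing near 0.*

(ii) *If $\delta\to0$, $\sqrt N\delta\to\infty$ and $0<\epsilon<1$, then*

$$(1-\epsilon)K\{(1-\epsilon)\delta\}-O_p\Big(\frac{\log N}{N\delta}\Big)\le U(-\delta)\le(1+\epsilon)K\{(1+\epsilon)\delta\}+O_p\Big(\frac{\log N}{N\delta}\Big).$$

(iii) *If $q<1$ and $|\theta_N|\le N^{-1/4}$, then $U(\theta_N)=O_p(N^{-1}\log N)$.*

**Proof.** (i) The integrand of $K$ is positive on an interval with endpoints $u^*$ and 1, and zero elsewhere. Here $e^{-\delta T(u^*)}\ge w^o(0+)$, and $u^*\to1$ as $\delta\to0$. By (C1), $T(u)-T(u^*)\le A\log\{(1-u^*)/(1-u)\}$ on that interval. So, for small $\delta$,

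$$K(\delta)\le\delta\int_{u^*}^1T^2\le C\delta(1-u^*)T(u^*)^2\le C\delta\int_{u^*}^1T^2e^{-\delta T}=C\delta K'(\delta).$$

(ii) Let $\theta=-\delta$, and let $\beta$ be the supremum in (5) with $\eta=\delta$. Since $w^o/f_\theta$ is non-decreasing, $G[s,1)$ is a concave function of $F_\theta(s)$. The least such majorant of $G_N[s,1)$ is $\tilde G_\theta[s,1)$. Hence

$$|\tilde G_\theta[s,1)-G[s,1)|\le\delta G[s,1)+\beta.$$

By (9), $Q_\theta[u,1)$ lies between the two values $\int_u^1\{(1\pm\delta)w^o-c_\theta f_\theta\}_+\pm\beta$.

By (11), $c_\theta f_\theta/(1\pm\delta)=e^{-\delta(T+\eta_\pm)}$ for random constants $\eta_\pm=O_p(1)$. Since $\tau=1$, there are $u_N\to1$ for which $w^o(u_N)e^{2\delta T(u_N)}<1$. With probability approaching one, $|\eta_\pm|\le\epsilon T(u_N)$. The integrands then vanish to the left of $u_N$, and $Q_\theta[u,1)$ lies between

$$(1\pm\delta)\int_u^1\{w^o-e^{-(1\pm\epsilon)\delta T}\}_+\pm\beta. \tag{20}$$

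For fixed $u$, $\tilde w_\theta(u)\le w^o(u)+o_p(1)$. So $Q_\theta$ is carried by $\{T\ge1\}$ with probability approaching one, and then

$$U(\theta)=\{1+O(\delta)\}\int_{T>0}Q_\theta[u,1)\,dT(u).$$

Use (20) for $u\le1-N^{-2}$, where $T=O(\log N)$. On the remaining range, the integrals in (20) contribute $O(N^{-2})$. The term $Q_\theta[u,1)\le G_N[u,1)+D_\theta(u)$ contributes $O_p(N^{-3/2})$ there, by (7).

(iii) Fix $0<\eta<1$ with $(1+\eta)q<1$. Now $c_\theta\to1$, and $f_\theta\to1$ uniformly on $\bar u\ge N^{-2}$. So, with probability approaching one, $c_\theta F_\theta[s,1)\ge(1+\eta)G[s,1)-4N^{-2}$ for all $s$. Then $|Q_\theta|=O_p(1/N)$ by (5) and (9).

The density of $Q_\theta$ with respect to $F_\theta$ is non-decreasing, and it is constant beyond $\max X_i$. So the $Q_\theta$-average of $T$ lies between $\mu_\theta$ and the $F_\theta$-average of $T$ over $[\max X_i,1)$. The latter is $O_p(\log N)$ by (2). ∎

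Two classes of selection functions are considered.

(A) $J<\infty$. In this case put $\Gamma(\delta)=\zeta J$.

(B) There is a flat, and $\dot w^o>0$ a.e. off the flats. In this case put $\Gamma(\delta)=\zeta J_0\delta^{-1/3}$.

For large $N$, the equation

$$m\sigma^2\delta+NK(\delta)=N^{1/3}\Gamma(\delta) \tag{21}$$

has a unique positive root $\delta_N$, and $\delta_N\to0$. Its left side is the marginal cost of lowering $\theta$. Its right side is the marginal gain from fitting more noise with a steeper $w$.

**Theorem 3.** *Let $N$ be known, and assume (C3), (C4), and either (A) or (B). If $N^{1/3}\delta_N\Gamma(\delta_N)/\log N\to\infty$, then $\hat\theta/\delta_N\to-1$ in probability.*

**Proof.** Let $B_N=N^{1/3}\Gamma(\delta_N)$. The hypothesis gives $\sqrt N\delta_N\to\infty$ and $\delta_N^{-1}\log N=o(B_N)$. Since $m\sigma^2\delta_N\le B_N$, it also gives $\sqrt m=o(B_N)$. For fixed $t>0$, (10) and Lemma 4 then yield

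$$L'(-t\delta_N)=NU(-t\delta_N)+tm\sigma^2\delta_N-N^{1/3}\Gamma(t\delta_N)+o_p(B_N).$$

If $t>1$, choose $\epsilon$ with $(1-\epsilon)^{1+b}t^b>1$. By Lemma 5 and (21),

$$L'(-t\delta_N)/B_N\ge\min\{t,(1-\epsilon)^{1+b}t^b\}-1+o_p(1).$$

So the derivative is positive with probability approaching one. If $t<1$, the upper bound in Lemma 5 shows in the same way that it is negative. The theorem follows by concavity. ∎

If $q<1$, then the integrand of $K$ vanishes unless $T>\delta^{-1}\log(1/q)$. So $K(\delta)\le e^{-1/(C\delta)}$ for small $\delta$, and the following is immediate.

**Corollary 1.** *Let $N$ be known, and assume (C3), (C4), (B) and $q<1$. If $N^{1/3}\log^2N=o(m)$ and $m=o(N/\log^2N)$, then*

$$N^{-1/4}m^{3/4}\,\hat\theta\to-(\zeta J_0/\sigma^2)^{3/4}\qquad\text{in probability.}$$

So the rate in Theorem 1 is attained.

**Theorem 4.** *Let $N$ be known, and assume (C3) and $0<w^o(0+)\le q<1$. Let $u$ be a regular point with $T(u)\ne0$.*

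(i) *Relation (12) holds for every sequence $m$ with $N/m^{3/2}\to0$ if and only if $J<\infty$.*

(ii) *In case (B), relation (12) holds if and only if $m/N^{7/9}\to\infty$.*

**Proof.** Suppose first that $\hat\theta\to0$ in probability. Since $q<1$, the integrand in (11) at $\hat\theta$ vanishes unless $|f_{\hat\theta}-1|$ exceeds a positive constant. By Chebyshev's inequality, $1-\hat c=O_p(\hat\theta^2+N^{-1/2})$. So (13) becomes

$$\hat w(u)-\tilde w_0(u)=-\{w^o(u)T(u)+o_p(1)\}\hat\theta+O_p(N^{-1/2}). \tag{22}$$

Recall that $\tilde w_0$ satisfies (12). So $\hat w$ does not, if along a subsequence $\hat\theta\to0$ and $P(\hat\theta\le-\epsilon N^{-1/3})\to1$ for some $\epsilon>0$.

(i) Let $a_N=mN^{-2/3}\to\infty$ and $\theta=tN^{-1/3}$, where $t\ne0$ is fixed. By (10) and Lemma 5(iii),

$$N^{-1/3}L'(\theta)=-N^{2/3}\int D_\theta\,dT-a_N\{\sigma^2t+o_p(1)\}.$$

With probability approaching one, this is negative if $t>0$. If $J<\infty$, it is positive for $t<0$, by Lemma 4. Then $\hat\theta=o_p(N^{-1/3})$, and (12) holds.

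If $J=\infty$, then $\Gamma_N(N^{-1/3})\to\infty$ in probability, and this variable does not involve $m$. Let $a_N\to\infty$ so slowly that $\Gamma_N(N^{-1/3})/a_N\to\infty$ in probability. Then $P(\hat\theta\le-N^{-1/3})\to1$, while $\hat\theta\to0$ by Theorem 1. So (12) fails.

(ii) Sufficiency is part of Theorem 1. Suppose that $m=O(N^{7/9})$ along a subsequence. At $\delta=2\epsilon N^{-1/3}$ the left side of (21) is $O(\epsilon N^{4/9})$, and the right side is $\zeta J_0(2\epsilon)^{-1/3}N^{4/9}$. So $\delta_N\ge2\epsilon N^{-1/3}$ for small $\epsilon$. Theorem 3 applies, and (12) fails. ∎

In case (B) with $N^{2/3}\ll m\ll N^{7/9}$, (22) and Corollary 1 show that $N^{1/3}|\hat w(u)-w^o(u)|\to\infty$ in probability. So even the conjectured rate fails.

**Examples.** Let the population be $N(\theta,1)$ with $\theta^o=0$, and return to the original scale. Then $J=\int\{2(w^o)^2\varphi/(w^o)'\}^{1/3}dy$, where $\varphi$ is the standard normal density.

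*Example 1: Incomplete detection.* Let $m=0$, and let $w^o$ be any selection function bounded away from 0 and 1. Then $\log K(\delta)\sim-(\log q)^2/(2\delta^2)$. When $\delta$ has order $(\log N)^{-1/2}$, Lemma 4 gives $\Gamma_N(\delta)=N^{o_p(1)}$, without (A) or (B). By Lemma 5(ii), the sign of $L'(-\delta)$ changes where $K(\delta)=N^{-2/3+o(1)}$. Hence

$$\sqrt{\log N}\,\hat\theta\to\frac{\sqrt3}2\log q\qquad\text{in probability.}$$

*Example 2: Probit selection.* Let $w^o(y)=w_0+(q-w_0)\Phi(\beta y)$, where $0<w_0<q\le1$ and $\beta>0$. Then $J<\infty$ if and only if $\beta<1$. So for $q<1$ and $\beta\ge1$, the conjecture fails at an analytic, strictly increasing $w^o$.

For $q=1$, $K(\delta)=\delta^{1+\beta^{-2}+o(1)}$. If also $\beta<1$ and $m=0$, then Theorem 3 gives

$$\hat\theta=-N^{-2\beta^2/(3+3\beta^2)+o_p(1)}.$$

## 6. A Corrected Estimator

In this section $N$ is known, $p=1$ and $T$ is increasing. Conditions (C3) and (C4) are not needed.

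The overfitting can be cancelled by comparing two monotone fits at the same $\theta$, one with the constraint $w\le1$ and one without it. Define

$$\Lambda(\theta)=N\sup_v\Big\{\int\log v\,dG_N-\int(v-1)\,dF_\theta\Big\},$$

where the supremum is over non-decreasing $v\ge1$. For such $v$, $\int\log v\,dG_N\le\int\log v\,d\tilde G_\theta$, with equality at $v=\max(\tilde w_\theta,1)$. Hence

$$\Lambda(\theta)=N\int_{\tilde w_\theta>1}(\tilde w_\theta\log\tilde w_\theta-\tilde w_\theta+1)\,dF_\theta. \tag{23}$$

This is the amount by which $L_P(\theta)$ increases when the constraint $w\le1$ is dropped.

Let $\Lambda_m(\theta)=\sup_{\eta\ge\theta}l_m(\eta)-l_m(\theta)$. Both $\Lambda$ and $\Lambda_m$ are non-increasing, the first by stochastic ordering and the second by concavity. With $t_N=\log^2N$, define

$$\check\theta=\inf\{\theta\in\Omega:\Lambda(\theta)+\Lambda_m(\theta)\le t_N\}.$$

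For $\delta>0$ with $-\delta\in\Omega$, put

$$\mathcal I(\delta)=N\int\big(\sqrt{w^o}-\sqrt{f_{-\delta}}\big)_+^2+m\int\big(1-\sqrt{f_{-\delta}}\big)^2.$$

**Theorem 5.** *Let $N$ be known, $p=1$ and $T$ increasing.*

(i) *$P(\check\theta\le0)\to1$, uniformly in $w^o$ and $m$.*

(ii) *$P(\check\theta<-\delta)\le\exp[\{t_N-\mathcal I(\delta)\}/2]$. So $P(|\check\theta|\le\delta_N)\to1$ for any sequence with $\mathcal I(\delta_N)\ge2\log^2N$.*

(iii) *If $\mathcal I(\delta_N)\to0$, then there are $w_N\in W$ for which the total variation distance between the laws of the data under $(w^o,0)$ and $(w_N,-\delta_N)$ tends to zero. So no estimator has error less than $\delta_N/2$ with probability approaching one under both.*

**Proof.** (i) Chernoff's bound gives $P\{\Lambda_m(0)>t\}\le e^{-t}$. Adding the unrecorded values to the sample can only increase $\Lambda(0)$, so it may be assumed that all $N$ values are recorded.

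Then $M(s)=G_N[s,1)/(1-s)$ is a martingale with mean 1 and variance at most $1/\{N(1-s)\}$, and $\tilde w_0(u)\le\sup_{s\le u}M(s)$. Doob's inequalities give

$$E\{\tilde w_0(u)-1\}_+^2\le\frac4{N(1-u)},\qquad \sup_u\tilde w_0(u)=O_p(1).$$

By (23), $\Lambda(0)\le N\int(\tilde w_0-1)_+^2$. Splitting the integral at $1-1/N$ shows that $\Lambda(0)=O_p(\log N)$; compare Groeneboom and Pyke (1983).

(ii) Write $f=f_{-\delta}$. The function $v=\max(1,w^o/f)$ is non-decreasing. So $\Lambda(-\delta)+\Lambda_m(-\delta)$ is at least

$$\Lambda^*=\sum_i\log v(X_i)-N\int(w^o-f)_+-\sum_j\log f(Y_j).$$

By independence and $1+x\le e^x$,

$$Ee^{-\Lambda^*/2}=\Big\{1+\int_{w^o>f}\big(\sqrt{w^of}-w^o\big)\Big\}^N\exp\Big\{\frac N2\int(w^o-f)_+\Big\}\Big(\int\sqrt f\Big)^m\le e^{-\mathcal I(\delta)/2}.$$

If $\check\theta<-\delta$, then $\Lambda^*\le t_N$ by monotonicity. Now apply Markov's inequality.

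(iii) Let $f=f_{-\delta_N}$ and $w_N=\min(1,w^o/f)\in W$, so that $w_Nf=\min(w^o,f)$. For one subject, the recorded values contribute $d^2=\int(\sqrt{w^o}-\sqrt f)_+^2$ to the squared Hellinger distance. The probability of no record increases by $\int(w^o-f)_+\le2d$, and this contributes at most $d^2/(1-\kappa^o)$. So the squared Hellinger distance for all the data is at most $C\,\mathcal I(\delta_N)$. ∎

*Example 1 – Revisited.* Here $\log\{\mathcal I(\delta)/N\}\sim-(\log q)^2/(2\delta^2)$. So

$$|\check\theta|\le\{1+o_p(1)\}\frac{\log(1/q)}{\sqrt{2\log N}}.$$

The error of $\hat\theta$ is $\sqrt{3/2}$ times this bound. Thus, with probability approaching one, the maximum likelihood estimator lies below a lower confidence bound whose coverage tends to one.

*Example 2 – Revisited.* For $q=1$ and $m=0$, $\mathcal I(\delta)=N\delta^{2+\beta^{-2}+o(1)}$. So $|\check\theta|\le N^{-\beta^2/(1+2\beta^2)+o_p(1)}$, and this exponent is best possible in the sense of (iii). For every $\beta<1$ it is strictly better than the exponent of $\hat\theta$.

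## 7. Concluding Remarks

**The Choice of $\alpha$.** For unknown $N$, Theorem 2 shows that any penalty $an^{-1/2}$ gives the parametric rate when detection is complete beyond some point and SW's identifiability condition holds. No knowledge of $\kappa^o$ is required. SW used this order in their simulations with $m=0$, although their consistency theorem does not cover it. The best constant $a$ is not determined here, and neither is the best penalty when $\tau=1$.

**Other Open Cases.** Sections 3, 5 and 6 concern known $N$, and Sections 5 and 6 concern a single parameter. Discrete families are not treated. The exact error is not determined when the side condition of Theorem 3 fails. Finally, the law of $\hat h$ depends on the flats of $w^o$, so two-sided confidence sets require further work.

## A. Appendix: The Gap above the Convex Minorant

**Proof of Lemma 4.** Let $\theta=-\delta$, $v=w^o/f_\theta$ and $D=D_\theta$. Then $v$ is non-decreasing. For fixed $u$, the height of $G$ above its supporting line at $u$, in the scale $F_\theta$, is

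$$B(t)=\int_u^t\{1-v(u)/v(s)\}\,dG(s)\ge0.$$

Put $H(t)=B(t)+N^{-1/2}\{Z_N(t)-Z_N(u)\}$. Then $D(u)=\mathcal D_\theta H(u)\le-\inf H$.

The function $B$ is a convex function of $G(t)$, and $w^o(0+)\le\dot G\le1$. Consequently

$$B(u\pm t)\ge w^o(0+)B(u\pm r)\,t/r\qquad\text{for }t\ge r>0. \tag{A.1}$$

*A tail bound.* Suppose that $k=k(u)$ satisfies $k^3\ge\bar u$ and

$$|\log v(t)-\log v(u)|\ge|t-u|/k^3\qquad\text{for }|t-u|\le\bar u/2.$$

It is claimed that

$$P\{N^{2/3}D(u)>xk\}\le Cx^{-2}\qquad\text{for }x\ge1. \tag{A.2}$$

Let $r=k^2N^{-1/3}$, so that $\sqrt{r/N}=r^2/k^3=kN^{-2/3}$. If $r\ge\bar u/2$, then (A.2) follows from $ED(u)^2\le C\bar u/N$.

If $r<\bar u/2$, then $r/k^3\le1/2$, $Nr\ge1$ and $B(u\pm r)\ge\sqrt{r/N}/C$. Apply (A.1) and the fourth moment in (4) on the ranges $|t-u|\le r$ and $2^{j-1}r<|t-u|\le2^jr$, $j\ge1$. This gives

$$P\{-\inf H>x\sqrt{r/N}\}\le C\sum_{j\ge0}\frac{4^j}{(x+2^j)^4}\le Cx^{-2}.$$

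Two choices of $k$ are used. By (C1) and (C3), one choice is $k_1=C(\delta\dot T)^{-1/3}$. For it,

$$\int\delta^{1/3}k_1\,dT=C\int\dot T^{2/3}<\infty.$$

This already proves that $\delta^{1/3}\Gamma_N(\delta)=O_p(1)$.

For the other choice, suppose that $J<\infty$. Let $M(u)$ be the supremum of the averages of $(\dot w^o)^{-1/6}$ between $u$ and $t$, over $|t-u|\le\bar u/2$. By Jensen's inequality,

$$|\log v(t)-\log v(u)|\ge\Big|\int_u^t\dot w^o\Big|\ge|t-u|M(u)^{-6}.$$

So $k_2=\bar u^{1/3}+M^2$ is allowed. By (C3), $M\dot T^{1/2}$ is at most a constant times the Hardy–Littlewood maximal function of $(\dot w^o)^{-1/6}\dot T^{1/2}$. The maximal operator is bounded on $L^2$. Hence $\int k_2\,dT\le C(1+J)<\infty$.

*Local limits.* Let $w^o$ be differentiable at $u$. If $\dot w^o(u)>0$, put $s=\dot w^o(u)$. If $u$ lies in a flat and $N\delta^2\to\infty$, put $s=\delta w^o(u)\dot T(u)$. In either case $r=(Ns^2)^{-1/3}\to0$, $Nr\to\infty$, $B(u+rt)\sim sr^2t^2/2$ and $F_\theta[u,u+rt)\sim rt$. So, on compact intervals,

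$$\sqrt{N/r}\,H(u+rt)\Rightarrow w^o(u)^{1/2}\mathbb W(t)+t^2/2.$$

Fix $t_0\ge1$. For $|t|\ge t_0$ and large $N$, the drift on the left is at least $t_0|t|/C$, by (A.1). By (4), the noise there is at most $|t|$ with probability at least $1-C/t_0$. The supporting line at 0 of the minorant over $[-t_0,t_0]$ has a non-positive intercept, and its slope is bounded in probability uniformly in $t_0$. For large $t_0$ it therefore lies below the whole process, with probability close to one. Continuity of the minorant on compact intervals and Brownian scaling now give

$$N^{2/3}s^{1/3}D(u)\Rightarrow\{2w^o(u)^2\}^{1/3}\zeta_0. \tag{A.3}$$

At two distinct points the convergence is joint, and the limits are independent.

If $\dot w^o(u)=0$, then $D(u)\ge\mathcal D_\theta(G_N+\epsilon F_\theta^2/2)(u)$ for every $\epsilon>0$. The right side satisfies (A.3) with $s=\epsilon$, by the same argument. Since $\zeta_0>0$ w.p.1, it follows that $N^{2/3}D(u)\to\infty$ in probability.

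*Integration.* For the first assertion of the lemma, let $\xi_N(u)=N^{2/3}D(u)$ and $\chi=\{2(w^o)^2/\dot w^o\}^{1/3}$. For the last, let $\xi_N(u)=\delta^{1/3}N^{2/3}D(u)$, and let $\chi=(2w^o/\dot T)^{1/3}$ on the flats and $\chi=0$ elsewhere.

In both cases $\xi_N(u)\Rightarrow\chi(u)\zeta_0$ for almost every $u$, with pairwise independent limits. Bounded convergence of means and covariances gives, for fixed $\epsilon$ and $x$,

$$\int_\epsilon^{1-\epsilon}\min(\xi_N,x)\,dT\to\int_\epsilon^{1-\epsilon}E\min(\chi\zeta_0,x)\,dT\qquad\text{in probability.}$$

As $\epsilon\to0$ and $x\to\infty$, the right side increases to $\zeta J$ or $\zeta J_0$, respectively. This proves the first assertion when $J=\infty$.

In the other cases use (A.2), with $k=k_2$ for the first assertion and $k=\delta^{1/3}k_1$ for the last. Neither function depends on $N$, and both are integrable against $dT$. The omitted part of $\int\xi_N\,dT$ has expectation at most

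$$C\int_{\bar u<\epsilon}k\,dT+C\int\min(k,k^2/x)\,dT,$$

which tends to zero as $\epsilon\to0$ and $x\to\infty$. ∎

## References

Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Rev. Econom. Stud.* **65**, 497-517.

Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Statist.* **11**, 3841-3870.

Carolan, C. and Dykstra, R. (1999). Asymptotic behavior of the Grenander estimator at density flat regions. *Canad. J. Statist.* **27**, 557-566.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32**, 189-218.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25**, 573-578.

Groeneboom, P. (1985). Estimating a monotone density. In *Proc. Berkeley Conf. in Honor of Jerzy Neyman and Jack Kiefer* **2**, 539-555.

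Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11**, 328-345.

Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* **42**, 625-653.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34**, 73-85.

Kulikov, V. N. and Lopuhaä, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21**, 356-377.

Lopuhaä, H. P. and Musta, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. arXiv:1706.05173.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

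Ma, T., Verchand, K. A., Gao, C. and Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31**, 23-36.

Sun, J. and Wang, B. (2006). Sieve estimates for biased survival data. arXiv:math/0611725.

Sun, J. and Woodroofe, M. (1997). Semi-parametric estimates under biased sampling. *Statist. Sinica* **7**, 545-575.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wang, Y. (1994). The limit distribution of the concave majorant of an empirical distribution function. *Statist. Probab. Lett.* **20**, 81-84.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501-515.
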